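# Hidden Friction in the Traffic Fluid of the Inviscid Newtonian Cruise Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-vehicle limit of single-file ring-road traffic under the inviscid Newtonian Cruise Controller of Karafyllis, Theodosis and Papageorgiou. The state-dependent gain of this controller was introduced to enforce the speed limits. We show that it also acts as a dry friction that changes the limit.

Suppose that the controller satisfies an explicit stiffness condition on a range of spacings and speeds, and that the $n$ vehicles start inside this range with small differences between neighbours. Then no shock ever forms: the mean-square acceleration at time $t$ is at most $C(1+t^{-2})$, with $C$ independent of $n$.

Next, add independent uniformly distributed errors of size $\sigma_n\to0$ to a Lipschitz initial profile in this range. If $n\sigma_n\to0$, the traffic converges to the formally derived macroscopic model, as long as that model has a $C^2$ solution in the range. If $n\sigma_n\to\infty$, then almost surely every limit flow starts from the speed set-point, whatever initial speed was prescribed. For $n\sigma_n\to\infty$, uniform convergence also fails without the stiffness condition, provided that the potential has positive second derivative at the initial spacings and the initial speed is nowhere equal to the set-point.

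**Keywords:** Cruise Controllers, Artificial Traffic Fluid, Micro-to-Macro Limit, String Stability

## 1. Introduction

A macroscopic traffic model is expected to describe a long string of vehicles without reference to their individual irregularities. For follow-the-leader models, this expectation is supported by convergence theorems (see for instance [1], [2]). The issue is especially important for automated vehicles, whose control laws may be selected in order to produce a desired macroscopic behavior [3].

Karafyllis, Theodosis and Papageorgiou [4] designed two families of such laws, the Newtonian Cruise Controller (NCC) and the Pseudo-Relativistic Cruise Controller (PRCC), and formally derived the "traffic fluid" of each (see also the survey [5]). The inviscid NCC, which does not measure the speeds of adjacent vehicles, was studied in [6]. There, global solutions of the macroscopic model were obtained at densities so low that the vehicles do not interact, and strong attenuation of disturbances was observed in simulations. Exponential convergence on a ring road, at a rate that depends on the number of vehicles, was proved in [7] for a related controller with speed measurements. A similar particle system with viscosity was shown in [8] to approximate compressible flow.

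Without viscosity, the closest results concern chains of particles. A Hamiltonian chain with a convex potential converges to its continuum model while the solution of that model is smooth [9]. Shocks generate oscillations at the scale of the particles, and the approximation can then fail (see [10], [11]).

The NCC has a feature that these chains lack. To keep the speeds within their limits, it uses a relaxation gain that grows at least linearly with the *absolute value* of the interaction force. Rapidly oscillating forces cancel on average, but their contributions to the gain do not. In this paper we ask what this gain does to the traffic fluid. We consider $n$ vehicles in single file on a ring road.

Our first three results assume an explicit stiffness condition (Assumption A) and initial data in the range where it holds.

1. If the initial differences between neighbours are small, the gain prevents shocks. We obtain a sup-norm bound, a mean-square acceleration bound and an exponential convergence rate, all independent of $n$ (Theorem 1).
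2. If the initial errors about a smooth profile are $o(1/n)$, the model of [4] is valid for as long as it has a $C^2$ solution in that range (Theorem 2).
3. If the errors are independent, uniformly distributed, and tend to zero more slowly than $1/n$, the speed is reset to the set-point in a time that tends to zero (Theorem 3).

Thus two sequences of initial conditions with the same uniform limit can produce different macroscopic flows. A weaker form of the third result holds without Assumption A, when the potential has positive second derivative at the initial spacings and the initial speed avoids the set-point (Theorem 4). Section 2 describes the model, Sections 3 and 4 state the results, and Section 5 contains all proofs.

We use several known tools: sharp bounds for second-order Riesz transforms [12], [13], the test-function method for a priori estimates [14], Lax's exponential entropies [15], the relative energy method [16], and the relation between friction and contraction of phase-space volume familiar from statistical mechanics [17]. The main new ingredient is an energy of the *forces and relative speeds*, which the gain dissipates at a cubic rate (Lemma 2).

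**Notation.** We write $z^\pm=\max(0,\pm z)$. For a sequence $f=(f_i)_{i\in\mathbb Z}$ we set $\partial^+f_i=n(f_{i+1}-f_i)$ and $\partial^-f_i=n(f_i-f_{i-1})$. A *window* $W$ is a set of $|W|$ consecutive indices, and $\langle f\rangle_W$ is the average of $f$ over $W$. For periodic $f$, $\langle f\rangle$ is the average over a period and $\|f\|=\langle f^2\rangle^{1/2}$. The *interpolant* of $f$ is the piecewise linear function equal to $f_i$ at $\xi=i/n$. The letter $C$ denotes positive constants independent of $n$, and $o(1)$ refers to $n\to\infty$.

## 2. Description of the Model

Let $0<v^*<v_{\max}$ be the speed set-point and the speed limit, and let $0<L<\lambda<2L$. The potential $\Phi\in C^2((L,\infty);[0,\infty))$ tends to $+\infty$ at $L$ and vanishes on $[\lambda,\infty)$. We number the vehicles in the direction of motion and set $s_i=n(x_{i+1}-x_i)$ and $u_i=v_i-v^*$, where $x_i$ and $v_i$ are the position and speed of vehicle $i$.

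With the scaling of [4, Section 4], the closed-loop system under the inviscid NCC is

$$\dot s_i=D_i,\qquad \dot u_i=G_i-k(G_i)u_i,\qquad D:=\partial^+u,\quad G:=\partial^-\Phi'(s),\tag{2.1}$$

$$k(z)=\gamma+\frac{v_{\max}\,r(z)}{v^*(v_{\max}-v^*)}-\frac{z}{v^*},\tag{2.2}$$

where $\gamma>0$ and $r\in C^1(\mathbb R)$ satisfies $r(z)\ge z^+$. A solution of period $n$ in $i$ describes $n$ vehicles on a ring road of length $\langle s\rangle$. The proofs also use solutions of smaller period. The functions selected in [4, Section 3.5] are, with $q_1,\varepsilon>0$,

$$\Phi(s)=q_1\frac{((\lambda-s)^+)^3}{s-L},\qquad r(z)=\begin{cases}((z+\varepsilon)^+)^2/(2\varepsilon),&z\le0,\\ z+\varepsilon/2,&z\ge0.\end{cases}\tag{2.3}$$

Definition (2.2) gives

$$k(z)\ge\gamma+\frac{z^+}{v_{\max}-v^*}+\frac{z^-}{v^*}.\tag{2.4}$$

We fix $\kappa>0$ such that $k(z)\ge\kappa|z|$ for all $z$. By (2.4), speeds that start in $(0,v_{\max})$ remain there. Periodic solutions conserve $\langle s\rangle$ and satisfy

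$$\frac{d}{dt}\left\langle \frac{u^2}{2}+\Phi(s)\right\rangle=-\langle k(G)u^2\rangle,\qquad |\dot u_i|\le Ck(G_i).\tag{2.5}$$

Hence they are defined for all $t\ge0$, with $s_i>L$.

In the Lagrangian coordinate $\xi\in\mathbb R/\mathbb Z$, the macroscopic model derived in [4] is

$$\bar s_t=\bar u_\xi,\qquad \bar u_t=\Phi'(\bar s)_\xi-k\big(\Phi'(\bar s)_\xi\big)\,\bar u.\tag{2.6}$$

The density is proportional to $1/\bar s$, and the speed is $v^*+\bar u$.

## 3. Estimates Independent of the Number of Vehicles

### 3.1. Preliminaries

**Assumption A:** There exist $s^*$, $M>0$ and a compact interval $J\subset(L,\lambda)$ containing $s^*$ such that:

(i) $\Phi\in C^4(J)$, $\Phi''>0$ on $J$, and $w(s):=\int_{s^*}^s\sqrt{\Phi''}$ maps $J$ onto $[-M,M]$;

(ii) $k'$ is bounded and Lipschitz, and $\theta:=M\sup|k'|<1$;

(iii) with $c_-=\min_J\Phi''$, $c_+=\max_J\Phi''$ and $\nu=\max_J|\Phi'''|$,

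$$2(1+\theta)^{3/2}c_+\nu<(1-\theta)\,\kappa\,c_-^{5/2}.\tag{3.1}$$

We write $\mathcal B=J\times[-M,M]$ and $\mathcal N(s,u)=|w(s)|+|u|$. By (2.4) and (ii), the states in $\mathcal B$ respect the speed limits.

**Remarks:**

1. As $M\to0$, condition (3.1) becomes $2|\Phi'''(s^*)|<\kappa\,\Phi''(s^*)^{3/2}$. It requires the gain to dominate the steepening of waves, and it is a real restriction on the design.
2. For the functions (2.3), any $M<\min(v^*,v_{\max}-v^*)$ is allowed. Assumption A then holds at a given $s^*\in(L,\lambda)$ if $q_1$ is large, and for a given $q_1$ if $s^*$ is close to $L$. Indeed, in both limits $c_+/c_-\to1$ and $\nu/c_-^{3/2}\to0$.
3. For any potential that is $C^4$ near $s^*$ with $\Phi''(s^*)>0$, Assumption A can be met by selecting $r$. Take $k(z)=\gamma+\kappa\sqrt{1+z^2}$ and $M=1/(2\kappa)$, with $\kappa$ large.

### 3.2. Main Estimates

**Theorem 1 (Stability and smoothing):** *Suppose that Assumption A holds. There exist $C,\omega>0$ and, for every $\delta>0$, a number $\sigma_0\in(0,1]$ with the following property. Let $1/n\le\sigma\le\sigma_0$, and consider an initial condition in $\mathcal B$, of period at most $n$, such that*

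$$\eta:=\max_i\mathcal N(s_i(0),u_i(0))<M-\delta,\qquad |s_{i+1}(0)-s_i(0)|+|u_{i+1}(0)-u_i(0)|\le\sigma.\tag{3.2}$$

*Set $T(t)=\min\big(1,\,t+\frac1{n\sigma}\big)$. Then the solution of (2.1) remains in $\mathcal B$, and for all $t\ge0$, all $i$ and all windows with $|W|\ge nT(t)$,*

$$\mathcal N(s_i(t),u_i(t))\le\eta+\delta,\tag{3.3}$$

$$\big\langle G^2+D^2+\dot u^2\big\rangle_W(t)\le C\,T(t)^{-2},\tag{3.4}$$

$$|u_i(t)|+|s_i(t)-\langle s\rangle|\le Ce^{-\omega t}.\tag{3.5}$$

**Remarks:**

1. Taking for $W$ a union of periods shows that (3.4) also holds for $\langle\cdot\rangle$. The initial accelerations may be of order $n$, but at each positive time their mean square is bounded independently of $n$.
2. If $\eta$ is small enough, the second condition in (3.2) holds automatically with $\sigma=\sigma_0$. Hence (3.3) gives sup-norm string stability with respect to initial conditions, uniformly in $n\ge1/\sigma_0$.
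3. Estimate (3.4) is a nonlinear effect. In the linearization at an equilibrium, the mode $(-1)^i\sigma$ has frequency of order $n$ and decays only at the rate $k(0)/2$.

## 4. Macroscopic Limits

### 4.1. Absence of Shocks

**Corollary 1:** *Suppose that Assumption A holds. Consider $n$-periodic initial conditions that satisfy (3.2) with a fixed $\delta$ and with $\sigma\to0$ as $n\to\infty$. Then the interpolants are relatively compact for locally uniform convergence in $t>0$. Every limit $(\bar s,\bar u)$ is locally Hölder continuous with exponent $1/2$ for $t>0$, and satisfies*

$$\|\bar s_\xi(t)\|_{L^2}+\|\bar u_\xi(t)\|_{L^2}\le C(1+1/t),$$

$$\bar s_t=\bar u_\xi,\qquad \bar u_t=\Phi'(\bar s)_\xi-\Theta\,\bar u\tag{4.1}$$

*for some locally square-integrable $\Theta\ge\gamma$. If $r$ is convex, then $\Theta\ge k(\Phi'(\bar s)_\xi)$ almost everywhere.*

### 4.2. The Effect of Small Initial Errors

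Let $s^0,u^0$ be Lipschitz functions on $\mathbb R/\mathbb Z$ with $s^0>L$ and $0<v^*+u^0<v_{\max}$. We consider the $n$-periodic initial conditions

$$s_i(0)=s^0(i/n)+\sigma_n\zeta_i,\qquad u_i(0)=u^0(i/n)+\sigma_n\zeta_i',\qquad i=1,\dots,n,\tag{4.2}$$

where $\sigma_n\to0$ and the $\zeta_i,\zeta_i'$ are independent and uniformly distributed on $[-1,1]$. For every realization, these data converge uniformly to $(s^0,u^0)$.

**Theorem 2 (Errors below $1/n$):** *Suppose that Assumption A holds, that $(s^0,u^0)$ takes values in $\mathcal B$ with $\max\mathcal N(s^0,u^0)<M$, and that $n\sigma_n\to0$. Let $(\bar s,\bar u)$ be a $C^2$ solution of (2.6) on $[0,t_1]$, with values in $\mathcal B$ and initial condition $(s^0,u^0)$. Then, for every realization, the interpolants converge to $(\bar s,\bar u)$ uniformly on $[0,t_1]\times\mathbb R/\mathbb Z$.*

**Theorem 3 (Errors above $1/n$):** *Suppose that Assumption A holds, that $(s^0,u^0)$ takes values in $\mathcal B$ with $\max\mathcal N(s^0,u^0)<M$, and that $n\sigma_n\to\infty$. Let $\ell$ be the Lipschitz constant of $s^0$. Then, almost surely,*

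$$\limsup_{n\to\infty}\big(\|u(t)\|+\|s(t)-s^0(\cdot/n)\|\big)\le C\ell t\qquad\text{for all }t>0,\tag{4.3}$$

*where $C$ does not depend on $s^0$ or $u^0$. In particular, if $s^0$ is constant, then almost surely*

$$\max_i\big(|v_i(t)-v^*|+|s_i(t)-s^0|\big)\to0\qquad\text{for all }t>0.\tag{4.4}$$

Thus every limit flow has the initial condition $(s^0,0)$ instead of $(s^0,u^0)$. The next result applies to every inviscid NCC, and its second part includes the critical scale $\sigma_n\sim1/n$.

**Theorem 4 (Without Assumption A):** *Suppose that $\Phi''>0$ on the range of $s^0$ and that $u^0$ has no zeros. The following statements hold almost surely, for every $t_1>0$.*

*(i) If $n\sigma_n\to\infty$, no subsequence of the interpolants converges uniformly on $[0,t_1]\times\mathbb R/\mathbb Z$.*

*(ii) If $r$ is given by (2.3), $s^0$ and $u^0$ are constant, and $n\sigma_n\not\to0$, the interpolants do not converge uniformly on $[0,t_1]\times\mathbb R/\mathbb Z$ to the solution $(s^0,u^0e^{-k(0)t})$ of (2.6).*

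Consequently, for the controller (2.3) under Assumption A and a uniform flow with $u^0\neq0$ and $\mathcal N(s^0,u^0)<M$, the prediction of (2.6) is correct *if and only if* $n\sigma_n\to0$.

### 4.3. A Difference Between the NCC and the PRCC

Under the inviscid PRCC of [4], the speeds satisfy $q(v_i)\dot v_i=G_i-f(v_i-v^*)$, with $q>0$ and $f$ continuous. Since $\langle G\rangle=0$, the average of $\int_{v^*}^{v_i}q$ changes at a rate that is bounded independently of $n$. Hence (4.4) is impossible for the PRCC when $u^0>0$. The way in which the speed limits are enforced therefore decides whether the instantaneous reset can occur.

## 5. Proofs

Assumption A is in force except in Lemma 4 and in the proof of Theorem 4. Define

$$A_1=\frac{(1-\theta)\kappa}{2c_+},\qquad A_2=\frac{(1+\theta)\nu}{2c_-^2},\qquad \Gamma=2\sqrt{\frac{1+\theta}{c_-}}.$$

Condition (3.1) says exactly that $A_2\Gamma<A_1$. We also write

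$$[f]_i=\Big(\int_0^1|(1-z)f_{i-1}+zf_i|^3dz\Big)^{1/3},\qquad \|f\|_3^3=\frac1n\sum_i\int|f_i|^3dt.$$

The quantity $[f]_i$ is a norm of the pair $(f_{i-1},f_i)$. For sequences of period at most $n$, summing $|f_{i+1}^2-f_i^2|$ over a period gives

$$\max_if_i^2\le\|f\|^2+2\|f\|\,\|\partial^+f\|.\tag{5.1}$$

**Lemma 1:** *Let $U_i(t),Z_i(t)$ be absolutely continuous in $t$ and compactly supported in $\mathbb R\times\mathbb Z$. For every $\alpha>0$,*

$$\|[\partial^+U]\|_3\le\alpha^{-1}\|\dot U\|_3+\alpha\|\partial^-Z\|_3+\tfrac32\|\partial^+U-\dot Z\|_3.\tag{5.2}$$

*The same holds, with sums over one period, for periodic sequences with compact support in $t$.*

**Proof:** The Riesz transforms on $\mathbb R^2$ satisfy $\|R_1^2-R_2^2\|_{L^3\to L^3}\le2$ ([12], [13]). A rotation by $\pi/4$ gives $\|R_1R_2\|\le1$, and $R_1^2+R_2^2=-I$ gives $\|R_2^2\|\le3/2$. For compactly supported $P,Q\in W^{1,3}(\mathbb R^2)$, the identity

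$$(\partial_t^2+\partial_\xi^2)P_\xi=\partial_t\partial_\xi(P_t+Q_\xi)+\partial_\xi^2(P_\xi-Q_t)$$

therefore implies

$$\|P_\xi\|_{L^3}\le\alpha^{-1}\|P_t\|_{L^3}+\alpha\|Q_\xi\|_{L^3}+\tfrac32\|P_\xi-Q_t\|_{L^3}$$

for $\alpha=1$. The general case follows by considering $P(t/\alpha,\xi)$ and $\alpha Q(t/\alpha,\xi)$.

Identify $U$ and $\partial^-Z$ with step functions on the cells $I_i=[\frac{i-1/2}n,\frac{i+1/2}n)$. Identify $Z$ and $\partial^+U$ with step functions on the cells $[\frac in,\frac{i+1}n)$. Let $\mathsf A$ be the centered moving average in $\xi$ over the length $1/n$, which is a contraction of $L^3$. Take $P=\mathsf A^2U$ and $Q=\mathsf AZ$. Then $Q_\xi=\partial^-Z$, and $P_\xi=\mathsf A\partial^+U$ varies linearly from $\partial^+U_{i-1}$ to $\partial^+U_i$ on $I_i$. This gives (5.2).

In the periodic case, multiply by a cutoff equal to one on $m$ periods, divide by $m^{1/3}$, and let $m\to\infty$. ◁

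We always use Lemma 1 with $\alpha=\sqrt{(1+\theta)c_-}$, for which $\alpha^{-1}(1+\theta)+\alpha/c_-=\Gamma$.

The next lemma compares a solution $(s,u)$ with values in $\mathcal B$ to a $C^1$ reference motion $(\tilde s,\tilde u)$ that satisfies $\dot{\tilde s}=\partial^+\tilde u$. Put $Z=s-\tilde s$, $U=u-\tilde u$ and

$$c_i=\int_0^1\Phi''\big((1-z)s_{i-1}+zs_i\big)dz,\qquad b=c\,\partial^-\tilde s,\qquad g=c\,\partial^-Z,\qquad d=\partial^+U,$$

so that $G=b+g$. Define

$$B(g,u,b)=\int_0^g\big(z-(k(b+z)-k(b))u\big)dz,\qquad a=B_g,\qquad f=\dot U-a,\qquad e=\frac Bc+\frac{d^2}2.$$

Since $|B_{gg}-1|\le\theta$, the number $a$ has the sign of $g$, and

$$(1-\theta)|g|\le|a|\le(1+\theta)|g|,\qquad 0\le ag-B\le\tfrac{1+\theta}2g^2,\qquad C^{-1}e\le g^2+d^2\le Ce.\tag{5.3}$$

**Lemma 2:** *If $\partial^-\tilde s$, $\partial^+\tilde u$ and $\partial^-\partial^+\tilde u$ are bounded independently of $n$, then*

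$$\dot e_i\le n(d_ia_{i+1}-d_{i-1}a_i)+d_i\,\partial^+f_i-A_1|g_i|^3+A_2g_i^2[d]_i+C\big(g_i^2+[d]_i^2\big).\tag{5.4}$$

**Proof:** We have $\dot g=c\,\partial^-d+\dot cg/c$ and $\dot d=\partial^+(a+f)$. Hence

$$\dot e=a\,\partial^-d+d\,\partial^+a+d\,\partial^+f+\frac{(ag-B)\dot c}{c^2}+\frac{B_u\dot u+B_b\dot b}{c}.$$

The first two terms add up to the first term of (5.4). Since $|\dot c_i|\le\nu[D]_i\le\nu[d]_i+C$, inequality (5.3) bounds the fourth term by $A_2g^2[d]+Cg^2$.

Next, $-B_u=\int_0^g(k(b+z)-k(b))dz$, and $b$ is bounded. Thus $|B_u|\le Cg^2$ and $-B_u\operatorname{sgn}g\ge\kappa g^2/2-C|g|$. Also $\dot u=a+b-k(b)u=a+O(1)$. By (5.3),

$$B_u\dot u/c\le-A_1|g|^3+Cg^2.$$

Finally, $B_b=-u\int_0^g(k'(b+z)-k'(b))dz$ satisfies $|B_b|\le C\min(g^2,|g|)$, and $|\dot b|\le C(1+[d])$. So $|B_b\dot b|\le C(g^2+[d]^2)$. ◁

**Lemma 3:** *Let $1/n\le\sigma\le1$. Every periodic solution that remains in $\mathcal B$ for all $t\ge0$ and satisfies the second condition in (3.2) satisfies (3.4).*

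**Proof:** Apply Lemma 2 with $(\tilde s,\tilde u)=(s^*,0)$. Then $g=G$, $d=D$ and $d\,\partial^+f=-k(0)D^2\le0$.

Fix $t_0\ge0$ and $\xi_0$, and put $T=T(t_0)\in[1/n,1]$. Choose a smooth function $0\le\chi\le1$ with $|\nabla\chi|\le C/T$, supported in $\{|t-t_0|\le T/2,\ |\xi-\xi_0|\le T\}$, and equal to one at $t=t_0$ for $|\xi-\xi_0|\le T/2$. Write $\chi_i=\chi(t,i/n)$. If the support meets $\{t\le0\}$, then $t_0\le T/2$, so $n\sigma\le2/T$. In that case

$$|G_i(0)|+|D_i(0)|\le C/T.\tag{5.5}$$

Define, with integrals over $t\ge0$,

$$p=T^{1/3}\|\chi G\|_3,\qquad q=T^{1/3}\|\chi[D]\|_3.$$

Extend $s,u$ to negative times by their initial values, and apply Lemma 1 to the pair $(\chi u,\chi s)$. The terms in which a derivative or a difference falls on $\chi$ are $O(1/T)$. By (5.5), so are all terms at negative times. These errors are supported in a set of measure $O(T^2)$, so their norms are $O(T^{-1/3})$. Since $|\dot u|\le(1+\theta)|G|+C$, $|\partial^-s|\le|G|/c_-$ and $\dot s=\partial^+u$ for $t>0$, we obtain

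$$q\le\Gamma p+C.\tag{5.6}$$

Now multiply (5.4) by $\chi_i^3/n$, sum over $i$ and integrate over $[0,t]$. We have $|\chi_{i+1}-\chi_i|\le C/(nT)$ and $|G|+|D|\le Cn$. After summation by parts, the contributions of $\partial^+\chi^3$, of $\partial_t\chi^3$ and of the last term of (5.4) are therefore bounded by

$$\frac CT\Big((\chi_iG_i)^2+(\chi_{i+1}G_{i+1})^2+(\chi_i[D]_i)^2+T^{-2}\Big),$$

and they vanish outside a set of measure $O(T^2)$. By (5.5), the initial term is at most $C/T$. Hölder's inequality gives

$$\frac Tn\sum_i\chi_i^3e_i(t)+A_1\frac Tn\sum_i\int_0^t|\chi_iG_i|^3\le A_2p^2q+C(1+p^2+q^2).\tag{5.7}$$

For $t=t_0+T$, the left side equals $A_1p^3$. Since $A_2\Gamma<A_1$, inequalities (5.6) and (5.7) imply $p+q\le C$. Taking $t=t_0$ in (5.7), we get

$$\frac1n\sum_{|i/n-\xi_0|\le T/2}(G_i^2+D_i^2)(t_0)\le \frac CT.$$

Covering $W$ by such sets and using $|\dot u|\le C(1+|G|)$ proves (3.4). ◁

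**Proof of Theorem 1:** In Steps 1 and 2 we assume that the solution remains in $\mathcal B$ for all time, so that (3.4) holds by Lemma 3. Step 3 removes this assumption.

*Step 1: exponential convergence.* The function $H=\langle u^2/2+\Phi(s)\rangle-\Phi(\langle s\rangle)$ is comparable to $\|u\|^2+\|s-\langle s\rangle\|^2$, and $\dot H\le-\gamma\|u\|^2$. Let $y$ be the periodic sequence with $\langle y\rangle=0$ and $\partial^+y=s-\langle s\rangle$. Then $\dot y=u-\langle u\rangle$ and $\max|y_i|\le\|s-\langle s\rangle\|$. For $t\ge1$, estimate (3.4) gives $\|k(G)\|\le C$, so

$$\frac d{dt}\langle yu\rangle\le\|u\|^2-c_-\|s-\langle s\rangle\|^2+C\|s-\langle s\rangle\|\,\|u\|.$$

For a small fixed $\epsilon>0$, the function $H+\epsilon\langle yu\rangle$ is comparable to $H$ and decays exponentially at a rate independent of $n$. With (5.1) and (3.4), this proves (3.5).

Since $|w(\langle s\rangle)|\le\eta$, there exists $t_1$, depending only on $\delta$, such that (3.3) holds for $t\ge t_1$.

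*Step 2: the bound (3.3) for $t\le t_1$.* For $m\ge1$, let $Y$ solve $Y''=m^2\Phi''Y$ with $Y(s^*)=1$ and $Y'(s^*)=0$. Multiplying by $Y'$ and integrating gives $|Y'|\le m\sqrt{c_+}\,Y$. For $s\ge s^*$, the logarithmic derivative of $Y+Y'/(m\sqrt{\Phi''})$ differs from $mw'$ by at most $\nu/(2c_-)$, and the case $s\le s^*$ is symmetric. Therefore the functions

$$\Psi=\cosh(mu)Y(s),\qquad Q=m^{-1}\sinh(mu)Y'(s)$$

satisfy on $\mathcal B$, with $C$ independent of $m$,

$$C^{-1}e^{m\mathcal N}\le\Psi\le Ce^{m\mathcal N},\qquad |Q|\le C\Psi.$$

Moreover, $Q_u=\Psi_s$, $Q_s=\Phi''\Psi_u$ and $u\Psi_u\ge0$. Put $\Psi_i=\Psi(s_i,u_i)$ and $Q_i=Q(s_i,u_{i+1})$. Taylor's formula gives

$$\dot\Psi_i\le\partial^-Q_i+\frac{C_m}n(G_i^2+D_i^2),\qquad |Q_i|\le C\Psi_i+\frac{C_m}n|D_i|.$$

Fix $j$ and $t_0\le t_1$. Let $\bar T=t_0+1/(n\sigma)$ and $\phi_i=(n\bar T)^{-1}e^{-|i-j|/(n\bar T)}$. Then $\sum\phi_i\le C$ and $|\partial^+\phi|\le C\phi/\bar T$. For $t\le t_0$, estimate (3.4) implies

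$$\frac d{dt}\sum_i\phi_i\Psi_i\le\frac C{\bar T}\sum_i\phi_i\Psi_i+\frac{C_m}{nT(t)^2}.$$

Since $\int_0^{t_0}T(t)^{-2}dt\le n\sigma+t_1$, Gronwall's inequality yields

$$\sum_i\phi_i\Psi_i(t_0)\le Ce^{m\eta}+C_m(1+t_1)\sigma.\tag{5.8}$$

Suppose that $\mathcal N(s_j,u_j)>\eta+\delta$ at time $t_0$. By (3.4) and the Cauchy–Schwarz inequality, $\mathcal N(s_i,u_i)>\eta+\delta/2$ for $|i-j|\le\delta^2nT(t_0)/C$. Since $\bar T\le(1+t_1)T(t_0)$, the left side of (5.8) is at least

$$\frac{\delta^2e^{m\eta}e^{m\delta/2}}{C(1+t_1)}.$$

This contradicts (5.8) if we first choose $m$ large and then $\sigma_0$ small, both depending only on $\delta$.

*Step 3: continuation.* For $\beta\in[0,1]$, the initial conditions $(s^*+\beta(s_i(0)-s^*),\,\beta u_i(0))$ satisfy (3.2). Let $E$ be the set of $\beta$ for which the solution remains in $\mathcal B$ for all time. This set is closed and contains $0$.

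Let $\beta\in E$. By Steps 1 and 2, the solution stays in a compact subset of the interior of $\mathcal B$, and $H\to0$. Solutions with nearby parameters thus stay in $\mathcal B$ until a time at which $H$ is as small as we wish. For the fixed $n$ under consideration, they stay in $\mathcal B$ afterwards, because $H$ is non-increasing and $u_i^2+(s_i-\langle s\rangle)^2\le CnH$ in $\mathcal B$. So $E$ is open in $[0,1]$, and $1\in E$. ◁

**Proof of Corollary 1:** We may increase $\sigma$ so that $\sigma\ge1/n$. By (3.4), the first derivatives of the interpolants are bounded in $L^2(\mathbb R/\mathbb Z)$ by $C(1+1/t)$. This gives a Hölder bound with exponent $1/2$ in $\xi$ and, by (5.1), also in $t$. Compactness follows from the Arzelà–Ascoli theorem.

Along a convergent subsequence, the step functions $G$ converge weakly in $L^2_{\rm loc}$ to $\Phi'(\bar s)_\xi$. Along a further subsequence, $k(G)$ converges weakly to some $\Theta$. Since $u$ converges locally uniformly, we obtain (4.1). The last assertion follows from the weak lower semicontinuity of convex integrals. ◁

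**Proof of Theorem 2:** For large $n$, Theorem 1 applies with $\sigma=C/n$, so the solution remains in $\mathcal B$. We use Lemma 2 with

$$\tilde u_i=\bar u(t,i/n),\qquad \tilde s_i=n\int_{i/n}^{(i+1)/n}\bar s(t,\xi)\,d\xi.$$

Set $\mathcal R=\|U\|^2+\|Z\|^2+\langle e\rangle$. Since $n\sigma_n\to0$, we have $\mathcal R(0)\to0$.

We first estimate $f=b-k(b)u-\dot{\tilde u}$. Write

$$b_i-k(b_i)u_i=F(u_i,s_{i-1},s_i,\partial^-\tilde s_i),$$

where $F$ has a Lipschitz gradient. The two cells that define $\tilde s_{i-1}$ and $\tilde s_i$ are symmetric about $i/n$. Taylor's formula therefore gives $\partial^-\Phi'(\tilde s)_i=\Phi'(\bar s)_\xi(t,i/n)+o(1/n)$, uniformly. By (2.6),

$$f_i=F(u_i,s_{i-1},s_i,\partial^-\tilde s_i)-F(\tilde u_i,\tilde s_{i-1},\tilde s_i,\partial^-\tilde s_i)+o(1/n).$$

The sequences $\tilde u$, $\tilde s$ and $\partial^-\tilde s$ have bounded difference quotients. Writing the difference as an integral of $\nabla F$ and using (5.1), we get

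$$\max_i|f_i|+\|\partial^+f\|\le C\mathcal R^{1/2}+o(1).\tag{5.9}$$

Averaging (5.4), and using $\dot U=a+f$ and $\dot Z=d$, gives

$$\mathcal R(t)+A_1\|g\|_3^3\le A_2\|g\|_3^2\,\|[d]\|_3+C\int_0^t\mathcal R+o(1),\tag{5.10}$$

where the norms $\|\cdot\|_3$ are taken over $[0,t]$ and one period.

To apply Lemma 1, we extend $U$ and $Z$ beyond $[0,t]$. For an $n$-periodic sequence $p$ with interpolant $P$, put

$$p_i(\tau)=(1-\tau)\int_0^1P(i/n+\tau z)\,dz,\qquad 0\le\tau\le1.$$

Then $p(0)=p$ and $p(1)=0$. Let $X=\|p\|+\|\partial^+p\|$. The sequences $\partial_\tau p(\tau)$ and $\partial^\pm p(\tau)$ are bounded by $CX$ in the norm $\|\cdot\|$, because they are weighted averages of shifts of $p$ and $\partial^+p$. By the Cauchy–Schwarz inequality, they are bounded pointwise by $C\tau^{-1/2}X$. Hence their norms $\|\cdot\|_3$ are at most $CX$.

Attach such extensions to $U$ and $Z$ at both ends of $[0,t]$. Lemma 1 and (5.3) give

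$$\|[d]\|_3\le\Gamma\|g\|_3+C\big(\|f\|_3+\mathcal R(0)^{1/2}+\mathcal R(t)^{1/2}\big).$$

Insert this in (5.10), and use $A_2\Gamma<A_1$, Young's inequality and (5.9). Uniformly for $t\le t_1$,

$$\mathcal R(t)\le C\mathcal R(t)^{3/2}+C\int_0^t(\mathcal R+\mathcal R^{3/2})+o(1).$$

As long as $\mathcal R$ stays below a small fixed constant, the first term on the right can be absorbed, and Gronwall's inequality gives $\mathcal R=o(1)$. By continuity, this holds on all of $[0,t_1]$ for large $n$. Uniform convergence follows from (5.1). ◁

The remaining proofs concern the accumulated gain

$$\Lambda_i(t)=\int_0^tk(G_i(\tau))\,d\tau.$$

**Lemma 4:** *Consider (2.1) with period $N$ and a random initial condition whose density on $\mathbb R^{2N}$ is at most $\rho$. For every Borel set $\mathcal K\subset\mathbb R^{2N}$ and all $t,x\ge0$,*

$$\mathbb P\big(\langle\Lambda(t)\rangle\le x,\ (s,u)(t)\in\mathcal K\big)\le\rho\,e^{Nx}\operatorname{vol}(\mathcal K).$$

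**Proof:** Since $G$ does not depend on the speeds, the divergence of the vector field (2.1) is $-\sum_{i=1}^Nk(G_i)$. By Liouville's formula, the flow map, which is injective, has Jacobian $e^{-N\langle\Lambda(t)\rangle}$. The initial conditions in the event therefore occupy a volume of at most $e^{Nx}\operatorname{vol}(\mathcal K)$. ◁

Theorem 1 forces the state into a set of very small volume, so the accumulated gain must be large. The next lemma shows this on every part of the road. Under the hypotheses of Theorem 3, Theorem 1 applies for large $n$ with $\sigma=5\sigma_n$. Put $R=5n\sigma_n$, so that $R\to\infty$ and $R\le n$. Minkowski's inequality and (3.4) give

$$\langle\Lambda(t)^2\rangle_W^{1/2}\le C_0\log(1+Rt)\qquad\text{for }1/R\le t\le1,\quad|W|\ge2nt.\tag{5.11}$$

**Lemma 5:** *Under the hypotheses of Theorem 3, there is an integer $K\ge2$ with the following property. Let $\vartheta\in(0,1)$, $\tau=R^{\vartheta-1}$ and $N=K\lceil n\tau\rceil$. Almost surely, for all large $n$,*

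$$\langle\Lambda(\tau)\rangle_W\ge\vartheta\log R\qquad\text{for every window with }|W|=N.\tag{5.12}$$

**Proof:** Note that $\tau\to0$ and $n\tau\ge n^\vartheta$. Let $W=\{j+1,\dots,j+N\}$. We close this window into a ring. From the initial state of each vehicle $i\in W$, subtract the deterministic quantity

$$\Big(1-\frac{j+N-i}{\lceil n\tau\rceil}\Big)^+\Big((s^0,u^0)\big(\tfrac{j+N}n\big)-(s^0,u^0)\big(\tfrac jn\big)\Big),$$

and extend the result with period $N$. We mark the corresponding solution by $\#$. The correction is $o(1)$, and its differences between neighbours are $O(K/n)=o(\sigma_n)$. For large $n$, Theorem 1 with $\sigma=5\sigma_n$ and (5.11) therefore apply to this solution, with constants independent of $K$.

By (3.4), at time $\tau$ the $2N-2$ consecutive differences of $s^\#$ and $u^\#$ within $W$ lie in a Euclidean ball of radius $C\sqrt N/(n\tau)$. The state thus lies in a deterministic set of volume at most $(C/(n\tau))^{2N-2}$. The initial density is at most $(2\sigma_n)^{-2N}$, and $5\sigma_nn\tau=R^\vartheta$. Lemma 4 gives, for large $n$,

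$$\mathbb P\Big(\langle\Lambda^\#(\tau)\rangle\le\tfrac32\vartheta\log R\Big)\le n^2\big(CR^{-\vartheta/2}\big)^N\le n^22^{-n^\vartheta}.$$

There are $n$ windows modulo $n$. By the Borel–Cantelli lemma, almost surely $\langle\Lambda^\#(\tau)\rangle>\frac32\vartheta\log R$ for all large $n$ and all windows.

It remains to compare the two solutions. The difference $z_i=|s_i-s_i^\#|+|u_i-u_i^\#|$ is bounded and satisfies

$$z_i(t)\le z_i(0)+Cn\int_0^t\max_{|l-i|\le1}z_l.$$

If $z_l(0)=0$ for $|l-i|\le m$, iteration gives $z_i(t)\le C(Cnt)^m/m!$. Hence there is an integer $C_1$, independent of $K$, such that $z_i\le Ce^{-n\tau}$ on $[0,\tau]$ for all $i\in W$ except the first and last $C_1\lceil n\tau\rceil$ indices. For these $i$,

$$|\Lambda_i(\tau)-\Lambda_i^\#(\tau)|\le Cn\tau e^{-n\tau}\le C.$$

On the auxiliary ring, the excepted indices form a single window, to which (5.11) applies. Therefore

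$$\langle\Lambda(\tau)\rangle_W\ge\langle\Lambda^\#(\tau)\rangle-C-\frac{2C_0C_1}K\log(1+R^\vartheta).$$

Choosing $K$ large proves (5.12). ◁

**Proof of Theorem 3:** Fix an integer $m\ge1$ and exponents $0<\vartheta_0<\dots<\vartheta_{2m}<1$ with $\vartheta_l/\vartheta_{l+1}\le1/(4C_0)$. Almost surely, (5.12) holds for all these exponents and all large $n$. The rest of the argument is deterministic, and the constants $C$ do not depend on $m$.

*Step 1: a time interval with little dissipation.* By (2.5), $\int_0^\infty\langle k(G)u^2\rangle dt\le C$. Hence there are three consecutive times $\tau_1<\tau_2<\tau_3$ among the $R^{\vartheta_l-1}$ such that

$$\Delta_i:=\int_{\tau_1}^{\tau_3}k(G_i)u_i^2\,dt\qquad\text{satisfies}\qquad\langle\Delta\rangle\le C/m.$$

The quantities $\tau_1/\tau_2$, $\tau_2/\tau_3$ and $\tau_3$ are $o(1)$. The second relation in (2.5) gives

$$\max_{[\tau_1,\tau_3]}|u_i|^3-\min_{[\tau_1,\tau_3]}|u_i|^3\le C\Delta_i.\tag{5.13}$$

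*Step 2: the speeds.* Write $\tau_2=R^{\vartheta-1}$, let $|W|=N=K\lceil n\tau_2\rceil$, and put $\Lambda'=\Lambda(\tau_2)-\Lambda(\tau_1)$. By (5.11), (5.12) and the choice of the exponents, for large $n$,

$$\langle\Lambda'\rangle_W\ge\tfrac12\vartheta\log R,\qquad\langle\Lambda'^2\rangle_W^{1/2}\le2C_0\vartheta\log R.$$

By the Cauchy–Schwarz inequality, a fraction at least $1/C$ of the vehicles in $W$ have $\Lambda_i'\ge1$. One of them also has $\Delta_i\le C\langle\Delta\rangle_W$. For this vehicle, $\min u_i^2\le\Delta_i$, so (5.13) gives

$$\max_{[\tau_1,\tau_3]}|u_i|^3\le C\langle\Delta\rangle_W.$$

The spacings remain in $J$, so every $j\in W$ satisfies

$$\Big|\int_{\tau_1}^{\tau_3}(u_j-u_i)\,dt\Big|\le\frac{CN}n=o(\tau_3).$$

Thus $|u_j-u_i|=o(1)$ at some time in $[\tau_1,\tau_3]$. Applying (5.13) to vehicle $j$, we get $\max|u_j|^3\le C(\Delta_j+\langle\Delta\rangle_W)+o(1)$. Take for $W$ the window that begins at $j$, and average over $j$:

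$$\Big\langle\max_{[\tau_1,\tau_3]}|u|^3\Big\rangle\le\frac Cm+o(1).\tag{5.14}$$

*Step 3: the spacings.* Write $s_i^0=s^0(i/n)$, and put $y=\int_0^{\tau_3}u\,dt$ and $Z=s(\tau_3)-s^0$. Then $Z=\partial^+y+O(\sigma_n)$. By (5.14), $\|y\|\le\tau_3(Cm^{-1/3}+o(1))$. By (3.4), $\|\partial^-Z\|\le C/\tau_3+\ell$. Summation by parts gives

$$\|Z\|^2\le\|\partial^-Z\|\,\|y\|+o(1)\le Cm^{-1/3}+o(1).\tag{5.15}$$

*Step 4: later times.* The relative energy

$$V=\big\langle u^2/2+\Phi(s)-\Phi(s^0)-\Phi'(s^0)(s-s^0)\big\rangle$$

is comparable to $\|u\|^2+\|s-s^0\|^2$, and

$$\dot V=-\langle k(G)u^2\rangle+\langle u\,\partial^-\Phi'(s^0)\rangle\le C\ell\,V^{1/2}.$$

By (5.14) and (5.15), $V(t)^{1/2}\le Cm^{-1/6}+C\ell t+o(1)$ for $t\ge\tau_3$. Letting $n\to\infty$ and then $m\to\infty$ proves (4.3). When $\ell=0$, statement (4.4) follows from (4.3), (3.4) and (5.1). ◁

**Proof of Theorem 4:** Let $J'$ be a compact interval on which $\Phi''>0$ and whose interior contains the range of $s^0$. Fix a rational $t_1>0$ and an integer $m\ge1$. In this proof, constants may depend on $t_1$ and $m$. Let $\mathcal E_n$ be the event that all spacings remain in $J'$ on $[0,t_1]$ and $\langle\Lambda(t_1)\rangle\le m$.

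We claim that there is $\epsilon>0$ such that, almost surely, for all large $n$ with $n\sigma_n\ge1/m$,

$$\mathcal E_n\ \Longrightarrow\ \int_0^{t_1}\langle|G|\rangle\,dt\ge\frac{\epsilon t_1}4(n\sigma_n)^2.\tag{5.16}$$

Put $S=\partial^-s$, so that $\dot S=\partial^-\partial^+u$. On $\mathcal E_n$, the bounds $|S|\le Ck(G)$ and (2.5) give $\int_0^{t_1}\langle|S|\rangle\le C$ and $\int_0^{t_1}\langle|\ddot S|\rangle\le Cn^2$. For $n\ge1/t_1$, the interpolation inequality

$$\int_0^{t_1}|\dot S_i|\le C\Big(n\int_0^{t_1}|S_i|+\frac1n\int_0^{t_1}|\ddot S_i|\Big)$$

yields $\int_0^{t_1}\langle|\partial^-\partial^+u|\rangle\le C_2nt_1/4$ for some constant $C_2$.

Let $\mathcal K$ be the set of states with spacings in $J'$, speeds in $(0,v_{\max})$, and

$$\langle|G|\rangle\le\epsilon(n\sigma_n)^2,\qquad\langle|\partial^-\partial^+u|\rangle\le C_2n.$$

If (5.16) fails, the state lies in $\mathcal K$ for at least half of the times in $[0,t_1]$. On $\mathcal K$, the $n-1$ first differences of $s$ lie in an $\ell^1$ ball of radius $C\epsilon(n\sigma_n)^2$, and the $n-2$ second differences of $u$ lie in an $\ell^1$ ball of radius $C_2$. Hence

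$$\operatorname{vol}(\mathcal K)\le C(C\epsilon n\sigma_n^2)^{n-1}(C/n)^{n-2}.$$

Apply Lemma 4 at each time and integrate over $[0,t_1]$. By Markov's inequality, (5.16) fails with probability at most $C^n\epsilon^{n-1}n\sigma_n^{-2}$. For small $\epsilon$ this is at most $Cn^32^{-n}$, and the Borel–Cantelli lemma proves the claim. Almost surely, the claim holds for all rational $t_1$ and all $m$ simultaneously.

Suppose now that a subsequence converges uniformly on an interval $[0,t_1]$. The limit is continuous and equals $(s^0,u^0)$ at $t=0$. After decreasing $t_1$ to a suitable rational number, the spacings remain in $J'$ and the $|u_i|$ are bounded away from zero, for large $n$ in the subsequence. By (2.5), $\mathcal E_n$ then holds for some fixed $m$, which we may increase.

(i) On $\mathcal E_n$, the integral in (5.16) is at most $m/\kappa$. This contradicts $n\sigma_n\to\infty$.

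(ii) Suppose that the whole sequence converges to $(s^0,\bar u)$, where $\bar u=u^0e^{-k(0)t}$. Put $\psi(z)=k(z)-k(0)-k'(0)z$. Integrate $\frac d{dt}\langle u\rangle=-\langle k(G)u\rangle$ over $[0,t_1]$. Since $\langle G\rangle=0$ and $\langle\Lambda(t_1)\rangle\le m$, we obtain

$$\int_0^{t_1}\bar u(t)\,\langle\psi(G)\rangle\,dt\to0.$$

For the function $r$ in (2.3), we have $\psi\ge0$ and $z^-\le\delta+C_\delta\psi(z)$ for every $\delta>0$. Since $\bar u$ does not vanish,

$$\int_0^{t_1}\langle|G|\rangle\,dt=2\int_0^{t_1}\langle G^-\rangle\,dt\to0.$$

This contradicts (5.16) along a subsequence on which $n\sigma_n\ge1/m$. ◁

## 6. Conclusions

We have studied how the gain that enforces the speed limits affects the many-vehicle limit of the inviscid NCC on a single-file ring road. Under Assumption A, and for initial data in the corresponding range with small differences between neighbours, the gain prevents shocks without any measurement of adjacent speeds. The same gain makes the limit sensitive to vanishing errors. Below the scale $1/n$, smooth solutions of the model of [4] describe the traffic. Above that scale, independent errors reset the speed to the set-point instantaneously.

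Several questions remain open. We do not know the optimal constant in (3.1), or whether Theorem 3 holds without Assumption A. For non-uniform initial density, we have not identified the coefficient $\Theta$ in (4.1) above the threshold, nor shown that the limit is unique. Open roads and lateral movement are also outside the present analysis.
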